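# Trading Time Points for Cells in Population-Level Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient diffusion is determined by its marginals at all times, but an experiment supplies finitely many individuals at a few times. We determine how these two resources trade against each other. Let $H$ be the free energy that a typical individual dissipates, in units of the noise. With $K$ well-chosen time points in a fixed window, the worst-case number of individuals needed to recover the law of the trajectories in total variation is $\exp(\Theta(H/K^2))$, up to polynomial factors. The upper bound holds in any dimension and uses no mixing, convexity or lower bound on the densities. The lower bound holds for softplus networks in the plane, even if the times are chosen adaptively. Thus about $\sqrt H$ time points are necessary and sufficient for snapshots to replace tracking at polynomial cost. We also prove a result that needs no bounds on derivatives: two gradient diffusions that start within Rényi divergence $D$ of equilibrium and share $\tilde O(\sqrt D)$ suitably spaced marginals have nearly the same trajectories.

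## 1. Motivation

Sequencing destroys the cell it measures, so a study of differentiation sees a fresh sample at each time point. Hashimoto et al. (2016) modeled such data as a diffusion on an unknown landscape $\Psi$ and argued that snapshots can stand in for tracked cells. They proved that $\Psi$ is identifiable at equilibrium or from densely spaced times. For a few separated times in more than one dimension, they left a uniqueness conjecture and a bound on the region occupied at a final, well-mixed time.

Even uniqueness would leave the experimenter's question open: how many time points, and how many cells at each, does it take to learn what individual cells do?

A simple example suggests the answer. A population sliding down a slope of steepness $v$ for unit time travels a distance $v$, spreads over a width of order one, and dissipates free energy $H\approx v^2$. Terrain midway between two of $K$ snapshots lies about $\sqrt H/K$ standard deviations from both. It is seen by a fraction $e^{-cH/K^2}$ of the sampled cells.

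We prove that no landscape, however rugged or high-dimensional, conceals its terrain much better than this slope. We also prove that what happens on concealed terrain can leave almost no trace in later snapshots. Our contributions are as follows.

- We show that the worst-case sample size is $\exp(\Theta(H/K^2))$, up to polynomial factors (Theorem 1). This covers the whole range from a bounded number of snapshots to dense observation.
- We show that exact marginals on a sparse grid nearly determine the trajectory law for every smooth confining potential (Theorem 3). There is no genericity assumption, and the constants do not depend on dimension or smoothness.
- We attain the upper bound with a quadratic loss that needs no simulation. Both bounds apply to the recurrent networks of Hashimoto et al. (2016).

## 2. Prior work

### 2.1. Population level inference

Lavenant et al. (2024) prove consistency of trajectory inference as the observation times become dense. Guan et al. (2026) identify the potential and noise level from a transient flow of marginals. They also show that three random times separate any countable set of candidates. Yu & Li (2026) identify general autonomous diffusions from the whole flow, for generic initial densities. These results do not give sample sizes.

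The closest quantitative work is Yi et al. (2026), who find minimax rates for velocity fields jointly in the numbers of times and particles. They fix the dimension, assume smoothness in time, and bound the densities above and below. Every region then appears in every snapshot, and the effect studied here is absorbed into the constants. To our knowledge, no earlier result determines the cost of a sparse time grid for a population that travels.

Our loss is the action matching loss of Neklyudov et al. (2023), with the integration by parts used in score matching (Hyvärinen, 2005). Terpin et al. (2024) use a related quadratic loss. What is new is the guarantee between observation times.

### 2.2. Dissipation and regularity in time

Thermodynamic uncertainty relations say that precise timing costs dissipation (Barato & Seifert, 2015; Liu et al., 2020). They motivate the scale $\sqrt H$, but we need to control exponentially rare regions along whole paths.

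Our two preliminary lemmas use known techniques. Lemma 1 comes from the time-symmetric action formula for Schrödinger bridges (Chen et al., 2016; Gentil et al., 2017). Sağlam (2018) studies inequalities of this kind for Markov chains. Lemma 2 is a martingale argument in the spirit of Neri et al. (2017). We prove both in the form we need.

## 3. Population-level behavior of diffusions

We take the noise level as known and rescale so that

$$dX_t=-\nabla\Psi(X_t)\,dt+\sqrt2\,dW_t,\qquad X_t\in\mathbb R^d,\quad 0\le t\le1. \tag{1}$$

The potential is smooth, and either $\nabla\Psi$ is bounded or $e^{-\Psi}$ is integrable. In both cases the process does not explode. Its generator $L=\Delta-\nabla\Psi\cdot\nabla$ and semigroup $P_t$ are symmetric with respect to $\pi=e^{-\Psi}dx$, which may be infinite. Norms and inner products refer to $\pi$.

The initial law has a density $\rho_0$. We write $\rho_t$ for the density of $X_t$ and set $u_t=\rho_te^{\Psi}=P_tu_0$, which is smooth and positive for $t>0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

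We repeatedly use the following consequence of Girsanov's theorem and Pinsker's inequality. If two diffusions with the noise in (1) have the same initial law and drifts $b,b'$, then their laws up to a stopping time $\tau$ satisfy

$$\mathrm{TV}^2\le\tfrac18\,\mathbb E\int^{\tau}|b-b'|^2(X_t)\,dt. \tag{2}$$

The expectation may be taken under either process.

**Definition 1** (Dissipation). *An individual dissipates the free energy $S=\log u_0(X_0)-\log u_1(X_1)$. For $H\ge0$, the population is $(H,\epsilon)$-dissipative if $\mathbb P(S>H)\le\epsilon$.*

This is the stochastic entropy production of Seifert (2005). Two familiar quantities bound it.

- If the free energy $\int\rho_t(\Psi+\log\rho_t)$ is finite and drops by $\Sigma$, then $\mathbb ES=\Sigma$. Since $\mathbb Ee^{-S}\le1$, we may take $H=(\Sigma+1)/\epsilon$.
- If $\pi$ is a probability measure and $\|u_0\|_2^2\le e^D$, we say that the population *starts within divergence $D$*. Cauchy–Schwarz gives $\mathbb Ee^{S/2}\le e^{D/2}$, so we may take $H=D+2\log(1/\epsilon)$.

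**Definition 2** (Trajectory recovery). *Fix $0<a\le1/e$ and put $\Lambda=\log(1/a)$. We observe $n$ independent draws from each of at most $K$ marginals. An estimator returns a rule that assigns to each state at time $a$ a law for the trajectory on $[a,1]$. Its error is the total variation distance between the law of $(X_t)_{a\le t\le1}$ and the law that this rule produces from $X_a\sim\rho_a$.*

An estimated potential defines such a rule through (1). The error controls all fate probabilities, passage times and held-out marginals at once.

**Definition 3** (Regular class). *A class $\mathcal F$ of potentials is $B$-regular, where $B\ge\max(d,2)$, if all their partial derivatives of orders one to four are bounded by $B$ and the following holds. Put $Q_\Phi=\frac12|\nabla\Phi|^2-\Delta\Phi$. For every $R\ge1$ and every law $\mu$ with second moment at most $R^2$, the empirical law $\hat\mu$ of $n$ draws satisfies*

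$$\mathbb E\sup_{\Phi\in\mathcal F}\big(|(\hat\mu-\mu)\Phi|+|(\hat\mu-\mu)Q_\Phi|\big)\le BR/\sqrt n .$$

The main example is the class $\mathcal N_A$ of networks of any width,

$$\Phi(x)=\sum_j g_j\,\mathrm{sp}(w_j\cdot x+b_j),\qquad \sum_j|g_j|\le A,\quad |w_j|,|b_j|\le A,$$

where $\mathrm{sp}(r)=\log(1+e^r)$ and $A\ge1$. It is $B$-regular with $B=\max(d,CA^5)$ (Section 5.2).

**Theorem 1** (Time points against cells). *Let $0<\epsilon\le1/12$, $K\ge6\Lambda$ and $\Gamma=BK/(a\epsilon)$. Consider all $(H,\epsilon)$-dissipative populations with $\mathbb E|X_0|^2\le B$ whose potential lies in a given $B$-regular class $\mathcal F$.*

*(i) There are observation times and an estimator, depending on neither $H$ nor $\epsilon$, whose error is at most $4\epsilon$ with probability at least $1-\epsilon$ whenever*

$$n\ge\Gamma^{C}\exp(5H\Lambda^2/K^2).$$

*(ii) Let $H\ge\max(8,2\log(1/\epsilon))$, $d=2$ and $\mathcal F=\mathcal N_A$ with $A=H/\sqrt a$. For any $K$ times, an estimator whose error is at most $1/3$ with probability at least $1/2$ for all these populations requires*

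$$n\ge\Gamma^{-C}\exp(cH\Lambda^2/K^2).$$

Part (ii) is proved in Section 4.3 and part (i) in Section 5.1. We first record two consequences of reversibility.

**Lemma 1** (Three times). *Let $f,g\in L^2(\pi)$ be nonnegative and put $z(t)=\langle g,P_tf\rangle$. If $0<t_0\le t\le t_1\le e^ht_0$ and $\alpha=1/\cosh(h/2)$, then*

$$z(t)\le\max\{z(t_0),z(t_1)\}^{\alpha}\,(\|f\|_2\|g\|_2)^{1-\alpha}.$$

*Proof.* By density, take $f,g$ smooth and compactly supported. Since there is no explosion, it suffices to treat the process reflected in a large ball. There we may add a small constant to $f$ and $g$. All semigroup solutions below are then smooth and positive and satisfy Neumann conditions.

Put $f_s=P_sf$, $g_s=P_{t-s}g$ and $y=\log(\|f\|_2\|g\|_2/z)\ge0$. Define probability measures and vector fields by

$$\mu_s=f_sg_s\pi/z(t),\qquad v=\nabla\log(g_s/f_s),\qquad w=\nabla\log(f_sg_s).$$

Then $\partial_s\mu_s=-\mathrm{div}(\mu_sv)$, and $\int L\varphi\,d\mu_s=-\int w\cdot\nabla\varphi\,d\mu_s$ for $\varphi$ satisfying Neumann conditions.

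For $\kappa>0$, the function $\varphi_s=\log P_{\kappa(t-s)}g$ solves $\partial_s\varphi=-\kappa(L\varphi+|\nabla\varphi|^2)$. Hence

$$\frac d{ds}\int\varphi_s\,d\mu_s=\int\big[(v+\kappa w)\cdot\nabla\varphi_s-\kappa|\nabla\varphi_s|^2\big]d\mu_s\le\int\frac{|v+\kappa w|^2}{4\kappa}\,d\mu_s,$$

with equality for $\kappa=1$. Integrate over $s\in[0,t]$ and subtract the case $\kappa=1$. Jensen's inequality gives $\int\log(P_{\kappa t}g/P_tg)\,d\mu_0\le\log(z(\kappa t)/z(t))$, so

$$y(\kappa t)\le y(t)+(\kappa^{-1}-1)E_1+(\kappa-1)E_2, \tag{3}$$

where $E_1=\frac14\iint|v|^2d\mu_sds$ and $E_2=\frac14\iint|w|^2d\mu_sds$.

The equality for $\kappa=1$, and its counterpart with $f$ and $g$ exchanged, give

$$2(E_1+E_2)=\iint\big(|\nabla\log f_s|^2+|\nabla\log g_s|^2\big)d\mu_sds=\int\log\frac g{f_t}\,d\mu_t+\int\log\frac f{g_0}\,d\mu_0.$$

By Jensen's inequality again, $E_1+E_2\le y(t)$.

Write $t_0=te^{-p}$ and $t_1=te^q$, where we may assume $p,q>0$. Average (3) over $\kappa=e^{-p}$ and $\kappa=e^q$ with weights proportional to $\sinh q$ and $\sinh p$. Both $\kappa$ and $\kappa^{-1}$ average to

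$$\frac{\sinh(p+q)}{\sinh p+\sinh q}\le\cosh(h/2).$$

Therefore $\min\{y(t_0),y(t_1)\}\le y(t)\cosh(h/2)$, which is the claim. □

**Lemma 2** (Maximal inequalities). *Let $I=[s,s']$ with $s>0$.*

*(a) $\mathbb P\big(u_t(X_t)\le\epsilon\,u_{s'}(X_{s'})\text{ for some }t\in I\big)\le\epsilon$.*

*(b) Let $\pi$ be a probability measure. Let $v_t(x)$ be smooth, with $t\mapsto v_t$ of class $C^1$ in the graph norm of $L$ on $L^2(\pi)$. Then*

$$\mathbb P\big(|v_t(X_t)|\ge u_t(X_t)\text{ for some }t\in I\big)\le\|v_s\|_1+\int_I\|(\partial_t-L)v_t\|_1\,dt.$$

*Proof.* On $I$, the law of $X$ has density $u_s(X_s)$ with respect to the stationary path measure $\mathbb Q$. Under $\mathbb Q$, the reversed path $Y_r=X_{s'-r}$ is again a diffusion with generator $L$ started from $\pi$. Given $Y_0$, the process $u_{s'-r}(Y_r)$ is a martingale. So every stopping time $\tau$ of $Y$ satisfies

$$\mathbb P(\tau\le|I|)=\mathbb E_{\mathbb Q}\big[u_{s'-\tau}(Y_\tau);\ \tau\le|I|\big].$$

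Let $\tau$ be the first reversed time at which the event in question occurs. In (a), the right side is at most $\epsilon\int u_{s'}d\pi=\epsilon$. In (b), it is at most $\mathbb E_{\mathbb Q}[|v_{s'-\tau}(Y_\tau)|;\tau\le|I|]$. The stated bound follows by optional stopping of the martingale

$$v_{s'-r}(Y_r)+\int_0^r\big((\partial_t-L)v\big)_{s'-r'}(Y_{r'})\,dr'.\qquad □$$

## 4. Recoverability of trajectories

We first bound what can be concealed between two snapshots. We then show that sufficiently many marginals nearly determine the trajectories, and that fewer require exponentially many cells.

### 4.1. Between two observations

Lemma 1 cannot be applied directly with $f=u_0$, because the norms may be infinite even when little free energy is dissipated. We therefore split the population by its initial value of $u_0$ and pair each part with the region that it can afford to reach.

**Theorem 2** (Coverage). *Let the population be $(H,\epsilon)$-dissipative. Let $a=t_0<\dots<t_J=1$ satisfy $t_{k+1}/t_k\le e^h$ with $h\le1$. There is an event $\mathcal A$ of probability at least $1-2\epsilon$ such that, for every measurable $G:\mathbb R^d\to[0,1]$ and every $t\in[a,1]$,*

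$$\mathbb E[G(X_t);\mathcal A]\le2\,(e^H/\epsilon)^{h^2/16}\Big(\max_k\mathbb EG(X_{t_k})\Big)^{7/8}.$$

*Proof.* Put $Z=e^H/\epsilon$. Let $\mathcal A$ be the event that $u_0(X_0)\le Zu_t(X_t)$ for all $t\in[a,1]$. Definition 1 and Lemma 2(a) give $\mathbb P(\mathcal A)\ge1-2\epsilon$.

Fix $t\in[t_k,t_{k+1}]$, and let $\gamma$ be the maximum in the statement. For $j\in\mathbb Z$ set

$$f_j=u_0\,\mathbf 1\{2^j\le u_0<2^{j+1}\},\qquad g_j=G\,\mathbf 1\{2^j\le Zu_t\},\qquad z_j(s)=\langle g_j,P_sf_j\rangle.$$

Since $z_j(s)=\mathbb E[g_j(X_s);\,2^j\le u_0(X_0)<2^{j+1}]$, we have

$$\mathbb E[G(X_t);\mathcal A]\le\sum_jz_j(t),\qquad\sum_j\big(z_j(t_k)+z_j(t_{k+1})\big)\le2\gamma.$$

Moreover, $\sum_j2^{-j}\|f_j\|_2^2\le2$ and $\sum_j2^j\|g_j\|_2^2\le2Z\int u_t\,d\pi=2Z$. Hence $\sum_j\|f_j\|_2\|g_j\|_2\le2\sqrt Z$. Lemma 1 and Hölder's inequality give

$$\sum_jz_j(t)\le(2\gamma)^\alpha(2\sqrt Z)^{1-\alpha}.$$

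Finally, $\gamma\le1\le Z$ and $\alpha\ge1-h^2/8\ge7/8$. □

The event $\mathcal A$ is the same for all times. This is what allows an error at the snapshots to control an error along whole paths.

### 4.2. Many time observations

Let $D\ge1$ and let $m\ge2$ be an integer. Call $\mathcal T\subset[a,1]$ *$(D,m)$-dense* if it meets every interval $[t,(1+h)t]\subset[a,1]$, where $h=e^{-11}/\sqrt{m(D+m)}$. A geometric grid of $O(\Lambda\sqrt{m(D+m)})$ points has this property.

Put $\theta=\sqrt{m/(D+m)}$. Split $[a,1]$ into at most $C\Lambda/\theta$ *blocks* $I=[s,s']$ with $e^{-9}\theta s\le|I|\le e^{-8}\theta s$.

**Lemma 3** (Interpolation). *Let $\mathcal T$ be $(D,m)$-dense. Each block $I$ contains points $t_1,\dots,t_m\in\mathcal T$ whose Lagrange polynomials satisfy $\sum_j|\ell_j|\le e^{3m}$ on $I$. For every population starting within divergence $D$, the remainder $r_t=u_t-\sum_j\ell_j(t)u_{t_j}$ satisfies*

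$$\|r_t\|_1+|I|\,\|\partial_tr_t\|_1+|I|\,\|Lr_t\|_1\le e^{-6m},\qquad t\in I.$$

*Proof.* Divide $I$ into $2m$ equal parts and choose $t_j$ in the $2j$-th part. Then $|t_i-t_j|\ge|i-j||I|/(2m)$, so

$$\sum_j|\ell_j|\le\sum_j\frac{(2m)^{m-1}}{(j-1)!(m-j)!}=\frac{(4m)^{m-1}}{(m-1)!}\le e^{3m}.$$

We use the theorem of Liskevich & Perelmuter (1995): for $1<p<\infty$, a symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^p$ in the sector $|\arg z|<\arcsin(2\sqrt{p-1}/p)$.

For $p=1+\theta^2$, this sector contains the disc $|z-t|\le\theta t$. Interpolating between $L^1$ and $L^2$ gives $\|u_0\|_p\le e^{D\theta^2}\le e^m$. Cauchy's estimate therefore yields

$$\|\partial_t^ju_t\|_1\le j!\,e^m(\theta s)^{-j}\le j!\,e^{m-8j}|I|^{-j},\qquad t\in I. \tag{4}$$

Let $\Pi(t)=\prod_j(t-t_j)$. In terms of divided differences,

$$r_t=u[t_1,\dots,t_m,t]\,\Pi(t),\qquad Lr_t=(\partial_tu)[t_1,\dots,t_m,t]\,\Pi(t).$$

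A divided difference of order $j$ is bounded by the supremum of the $j$-th derivative divided by $j!$. Also $|\Pi|\le|I|^m$ and $|\Pi'|\le m|I|^{m-1}$. By (4), the sum in the statement is at most $e^{-7m}(1+m+(m+2)e^{-8})\le e^{-6m}$. □

Closeness of marginals does not by itself give closeness of trajectories. A thin wall holds almost no mass, yet every path may run into it. The next proof deals with such sets.

**Theorem 3** (Uniform recoverability). *Consider two populations with smooth potentials $\Psi_1,\Psi_2$, each starting within divergence $D$ of its own equilibrium. If their marginals agree on a $(D,m)$-dense set, then their trajectory laws on $[a,1]$ satisfy*

$$\mathrm{TV}(\mathbb P^1,\mathbb P^2)\le C\Lambda(D+m)e^{-m}.$$

*Proof.* Fix a block $I=[s,s']$ and its nodes. Write $\phi=\Psi_2-\Psi_1$, $\bar u^i=\sum_ju^i_{t_j}$ and $M=D+24m$. Agreement at the nodes gives $\phi=\log(\bar u^2/\bar u^1)$. The two density curves have the same interpolant, so Lemma 3 gives

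$$\int|\rho^1_t-\rho^2_t|\,dx+|I|\int|\partial_t(\rho^1_t-\rho^2_t)|\,dx\le2e^{-6m}. \tag{5}$$

*The drifts at the nodes.* At $t_j$, subtracting the Fokker–Planck equations gives $\partial_t(\rho^2-\rho^1)=\mathrm{div}(\rho_{t_j}\nabla\phi)$. The field

$$\rho_{t_j}\nabla\phi=e^{-\Psi_2}\nabla u^2_{t_j}-e^{-\Psi_1}\nabla u^1_{t_j}$$

is integrable, since each $u^i_{t_j}$ has finite Dirichlet energy. We may thus integrate by parts against $\phi$ clipped to $[-M,M]$, with no contribution from infinity. By (5),

$$\int_{|\phi|<M}|\nabla\phi|^2\rho_{t_j}\,dx\le2Me^{-6m}/|I|. \tag{6}$$

*The exceptional paths.* Let $\tau_i$ be the first $t\in I$, or $\infty$ if there is none, at which one of the following holds at $X_t$:

$$|r^i_t|\ge u^i_t/2,\qquad u^i_t\le e^{-6m},\qquad\bar u^i\ge e^{D+14m}.$$

Under $\mathbb P^i$, the first two events have total probability at most $5e^{-6m}$, by Lemma 2(b) with $v=2r^i$ and $v=e^{-6m}$.

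For the third, apply Lemma 2(b) to the stationary population $u\equiv1$ with $v=e^{-D-14m}\bar u^i$. By (4), its stationary probability is at most $e^{-D-12m}$. Cauchy–Schwarz bounds its $\mathbb P^i$-probability by $e^{-6m}$. Hence $\mathbb P^i(\tau_i\le s')\le6e^{-6m}$.

*The remaining paths.* Before $\tau=\min(\tau_1,\tau_2)$, both populations satisfy $u^i_t<2e^{3m}\bar u^i$ and $e^{-10m}<\bar u^i<e^{D+14m}$ at $X_t$. In particular, $|\phi(X_t)|<M$. By (6),

$$\mathbb E^1\int_s^{\tau\wedge s'}|\nabla\phi(X_t)|^2dt\le2e^{3m}|I|\sum_j\int_{|\phi|<M}|\nabla\phi|^2\rho_{t_j}\,dx\le4Me^{-2m}.$$

By (2) and (5), the laws stopped at $\tau\wedge s'$ are at distance $\xi\le C\sqrt Me^{-m}$.

The event $\{\tau=\tau_2\le s'\}$ is determined by the stopped path, so $\mathbb P^1(\tau\le s')\le12e^{-6m}+\xi$. The unstopped laws on $I$ are therefore at distance at most $2\xi+12e^{-6m}$.

By the Markov property, replacing the transition kernel on one block changes the full law by at most twice this distance. There are at most $C\Lambda\sqrt{D+m}$ blocks, and summing over them proves the theorem. □

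Taking $m$ of order $\log(2\Lambda D/\epsilon)$ gives accuracy $\epsilon$ from $O(\Lambda(\sqrt{Dm}+m))$ marginals.

### 4.3. Few time observations

The lower bound uses two genes. The first acts as a clock. The second is pushed briefly up or down at a sequence of ramps, and forgets each push before the next.

**Theorem 4** (Hidden excursions). *Let $H\ge8$, $A=H/\sqrt a$, $[s,2s]\subset[a,1]$ and $k\ge0$. There are a known initial density on $\mathbb R^2$, with second moment at most $7$, and a finite family of potentials in $\mathcal N_A$ with the following properties.*

*For each potential, $\rho_0$ is at most $e^{H/2}$ times the normalized equilibrium density.*

*Suppose a procedure samples at most $N\ge1$ cells at adaptively chosen times, using at most $k$ distinct times in $(s,2s]$. If its error is at most $1/3$ with probability at least $1/2$ throughout the family, then*

$$N\ge\frac{c\sqrt a}{(k+1)\sqrt H}\exp\Big(\frac{cH}{(k+1)^2}\Big).$$

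*Proof.* Put

$$M=H/8,\quad J=40(k+1),\quad\ell=M/J,\quad\eta=1/(224J),\quad t_j=M+j\ell.$$

Stretch time by $M/s$ and space by $\sqrt{M/s}$. Equation (1) keeps its form, the window becomes $(M,2M]$, and the horizon becomes $T=M/s\le M/a$.

Let $\zeta=\sqrt T\,e^{-c_0\eta^2M}$ for a small absolute constant $c_0$. We will show that $N\ge c/(J\zeta)$, which is the claim. We may assume that $J\zeta$ is smaller than any given absolute constant, since otherwise this follows from $N\ge1$. In particular, $\eta^2M$ and $\ell$ are large.

*The family.* Let $U(y)=\mathrm{sp}(y)+\mathrm{sp}(-y)$. Then $U'(y)=\tanh(y/2)$, and $e^{-U}$ is the logistic density. For $0\le j<J$ put

$$\beta_j(r)=\mathrm{sp}(r-t_j-\ell/4)-\mathrm{sp}(r-t_j-\ell/2).$$

Call $t_j+[\ell/4,\ell/2]$ the $j$-th ramp. We have $0\le\beta_j\le\ell/4$, $\beta_j'\ge0$ and $\sum_j\beta_j'\le1$. Also, $\beta_j'\ge1/4$ on the ramp, and $\beta_j'\le e^{-r}$ at distance $r$ from it.

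For $\omega\in\{\pm1\}^J$ define

$$\Psi^\omega(x,y)=U(x-3M)+U(y)-\eta\sum_j\beta_j(x+\omega_jy),\qquad\rho_0(x,y)=e^{-U(x)-U(y)}.$$

In the original units, $\Psi^\omega\in\mathcal N_A$ and the second moment is $2\pi^2s/(3M)\le7$. Since $U$ is 1-Lipschitz, $\rho_0e^{\Psi^\omega}\le e^{3M}$. Also $\int e^{-\Psi^\omega}\le e^M$, which gives the density bound.

*The clock is accurate.* Write the process as $(X_t,Y_t)$. The drift of $X$ exceeds $\tanh((3M-x)/2)$ by an amount in $[0,2\eta]$. The drift of $Y$ is within $2\eta$ of $-\tanh(y/2)$. Direct differentiation gives

$$Le^{\eta x}\le(\eta+3\eta^2)e^{\eta x},\qquad Le^{-\eta x}\le-(\eta-\eta^2)e^{-\eta x}+2\eta e^{-3\eta M},$$

$$L\cosh(y/2)\le-\tfrac18\cosh(y/2)+\tfrac12.$$

Thus $\mathbb E\cosh(Y_t/2)\le4$ for all $t$. For $t\le2M$ we have $\mathbb Ee^{\eta|X_t-t|}\le Ce^{6\eta^2M}$, and for $t\ge2M$ the same bound holds for $\mathbb Ee^{\eta(2M-X_t)}$.

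Apply Markov's inequality at level $\ell/32=7\eta M$. For each $t$, except with probability $Ce^{-\eta^2M}$,

$$|X_t\pm Y_t-t|\le\ell/16\ \text{ if }t\le2M,\qquad X_t\pm Y_t\ge2M-\ell/16\ \text{ if }t\ge2M. \tag{7}$$

Call ramp $j$ *idle* at times outside $(t_j,t_j+3\ell/4)$. At these times, (7) gives $\mathbb E\beta_j'(X_t\pm Y_t)\le Ce^{-\eta^2M}$. By (2), deleting or flipping any set of ramps over an interval on which they are idle changes the law by at most $C\zeta$. We write $\approx$ for total variation distance at most $C\zeta$.

*Each push is forgotten.* Let $\mathsf R$ be the reflection $y\mapsto-y$, viewed as a Markov kernel. We claim that

$$\rho^\omega_{t_j}\approx\rho^\omega_{t_j}\mathsf R,\qquad0\le j\le J. \tag{8}$$

All ramps are idle on $[t_j-\ell/4,t_j]$, so delete them there. Reflecting $Y$ after its first zero then preserves the joint law of the two coordinates.

On $y\ge0$, the function $V(y)=\sinh(y/2)+2-e^{-y}\ge1$ satisfies

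$$V''-\tanh(y/2)V'\le-\tfrac14\sinh(y/2)-e^{-y}\le-cV.$$

Since $\mathbb EV(|Y_t|)\le6$, the probability of no zero on the interval is at most $6e^{-c\ell}$. This proves (8).

Now let $\omega'$ differ from $\omega$ only in sign $j$. For $t\le t_j$ that ramp is idle, so $\rho^{\omega'}_t\approx\rho^\omega_t$. On $[t_j,t_{j+1}]$, delete all the other ramps. The two resulting transition kernels have the form $\mathsf K$ and $\mathsf{RKR}$. Using (8) twice,

$$\rho^{\omega'}_{t_{j+1}}\approx\rho^\omega_{t_j}\mathsf{RKR}\approx\rho^\omega_{t_j}\mathsf{KR}\approx\rho^\omega_{t_{j+1}}\mathsf R\approx\rho^\omega_{t_{j+1}}.$$

Ramp $j$ is idle from then on. Hence $\rho_t^{\omega'}\approx\rho_t^\omega$ for all $t\notin(t_j,t_{j+1})$.

Flipping signs one at a time shows that each $\rho_t^\omega$ is within $CJ\zeta$ of a surrogate law. The surrogate depends only on $\omega_j$ if $t\in(t_j,t_{j+1}]$, and on no sign if $t\notin(M,2M]$.

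*The trajectories differ.* Suppose that $\omega,\omega'$ differ on a set $\mathcal D$ of at least $J/4$ indices. Put $I_j=t_j+[5\ell/16,7\ell/16]$ and

$$Z=\sum_{j\in\mathcal D}\omega_j\int_{I_j}\big(dY_t+\tanh(Y_t/2)\,dt\big).$$

These intervals have total length $T_0\ge M/32$. Under $\omega$, the drift accumulated in $Z$ has rate at least $-2\eta$. When (7) holds, its rate is at least $\eta(1/4-Je^{-3\ell/4})\ge\eta/5$.

By Markov's inequality, with probability at least $0.95$, (7) fails for at most $T_0/100$ of this time. The total drift is then at least $\eta T_0/6$. The noise in $Z$ is Gaussian with variance $2T_0$, and $\eta^2T_0$ is large. Thus $\mathbb P^\omega(Z>0)\ge0.9$, and likewise $\mathbb P^{\omega'}(Z<0)\ge0.9$.

The two trajectory laws are therefore at distance at least $0.8$. Their marginals at the original time $a$ are within $CJ\zeta$. So no rule has error at most $1/3$ for both.

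*The signs cannot be learned.* Draw $\omega$ uniformly and answer every query from the surrogate law. This changes the law of the data by at most $CNJ\zeta$. Reveal also the at most $k$ signs that the queries use. Given all this information, the other signs are independent and uniform.

By Hoeffding's inequality, two conditionally independent copies of $\omega$ differ in fewer than $J/4$ places with probability at most $1/16$. The returned rule can succeed for both copies only in that event. Its conditional success probability is thus at most $1/4$. Success with probability $1/2$ in the real experiment forces $CNJ\zeta\ge1/4$. □

*Proof of Theorem 1(ii).* The interval $[a,1]$ contains at least $\Lambda/2$ disjoint windows $(s,2s]$. One of them contains $k\le2K/\Lambda$ observation times, so $k+1\le3K/\Lambda$. Take the family of Theorem 4 for this window. With $\pi$ normalized,

$$\mathbb P(S>H)\le\mathbb P\big(u_1(X_1)<e^{-H/2}\big)\le e^{-H/2}\le\epsilon,$$

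so its populations are $(H,\epsilon)$-dissipative. Apply Theorem 4 with $N=Kn$ and absorb the prefactor into $\Gamma^{-C}$. □

## 5. Inference

### 5.1. Loss function and observation times

For any candidate $\Phi\in\mathcal F$, Itô's formula gives

$$\frac d{dt}\mathbb E\Phi(X_t)+\mathbb EQ_\Phi(X_t)=\tfrac12\mathbb E|\nabla\Phi-\nabla\Psi|^2(X_t)-\tfrac12\mathbb E|\nabla\Psi|^2(X_t). \tag{9}$$

The left side involves only marginals. We estimate it from pairs of nearby snapshots.

Set $J=\lfloor K/2\rfloor-1\ge K/4$, $h=\Lambda/J\le1$ and $\delta=an^{-1/4}$. Observe the population at $t_k=ae^{kh}$ and at $t_k-\delta$, for $0\le k\le J$. Write $\hat{\mathbb E}_t$ for the sample mean at time $t$. Let $\hat\Psi$ minimize over $\mathcal F$, to within $1/n$, the loss

$$\hat{\mathcal L}(\Phi)=\sum_{k=0}^J\Big[\frac{\hat{\mathbb E}_{t_k}\Phi-\hat{\mathbb E}_{t_k-\delta}\Phi}{\delta}+\hat{\mathbb E}_{t_k}Q_\Phi\Big]. \tag{10}$$

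*Proof of Theorem 1(i).* Let $\mathcal L(\Phi)$ be the sum of (9) over the $t_k$. Regularity gives $\mathbb E|X_t|^2\le B^C$ and $\|L^2\Phi\|_\infty\le B^C$. Each difference quotient therefore has bias at most $B^C\delta$, and

$$\mathbb E\sup_{\mathcal F}|\hat{\mathcal L}-\mathcal L|\le KB^C\Big(\delta+\frac1{\delta\sqrt n}\Big)\le\Gamma^Cn^{-1/4}.$$

Put $q=|\nabla\hat\Psi-\nabla\Psi|^2\le4B^3$. From now on, $X$ is a fresh trajectory and the data are held fixed. Comparing the losses of $\hat\Psi$ and $\Psi$ and using Markov's inequality, we find that with probability at least $1-\epsilon$ over the data,

$$\sum_k\mathbb Eq(X_{t_k})=2\big(\mathcal L(\hat\Psi)-\mathcal L(\Psi)\big)\le\Gamma^Cn^{-1/4}.$$

Apply Theorem 2 to $G=q/(4B^3)$. Since $h\le4\Lambda/K$,

$$\mathbb E\Big[\int_a^1q(X_t)\,dt;\ \mathcal A\Big]\le\Gamma^Ce^{H\Lambda^2/K^2}n^{-7/32}.$$

Because $5\cdot7/32>1$, the assumed sample size makes this at most $\epsilon^3$.

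Let $\tau$ be the time at which $\int_a^tq(X_r)\,dr$ reaches $\epsilon^2$. Then $\mathbb P(\tau\le1)\le2\epsilon+\epsilon$. By (2), the true and fitted laws stopped at $\tau\wedge1$ are within $\epsilon$. The unstopped laws are therefore within $4\epsilon$. □

### 5.2. Diffusions as a recurrent network

The Euler scheme for a potential in $\mathcal N_A$ is the recurrent network of Hashimoto et al. (2016). We check that this class is regular.

Its partial derivatives of orders one to four are at most $CA^5$. The functions $\Phi$, $\Delta\Phi$ and $|\nabla\Phi|^2$ are linear combinations, with total absolute weight at most $A^4$, of functions of the forms

$$\mathrm{sp}(w\cdot x+b),\qquad\mathrm{sp}''(w\cdot x+b),\qquad\mathrm{sp}'(w\cdot x+b)\,\mathrm{sp}'(w'\cdot x+b').$$

The affine functions involved have Rademacher complexity at most $2AR/\sqrt n$. Symmetrization and contraction (Ledoux & Talagrand, 1991) bound the expected uniform deviation of each family by $CAR/\sqrt n$. For the products, first write $4fg=(f+g)^2-(f-g)^2$. Hence $B=\max(d,CA^5)$ suffices at any width.

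With the hidden units fixed, (10) is a convex quadratic in the output weights.

### 5.3. Well-separated times

The paired design uses very close times when $n$ is large. With a logarithmic factor more than $\sqrt D$ time points, pairing is unnecessary.

**Corollary 1.** *Let $\Psi$ lie in a $B$-regular class, let $\mathbb E|X_0|^2\le B$, and let the population start within divergence $D$. Take $m=\lceil C\log(B/\epsilon)\rceil$ and observe it on a $(D,m)$-dense set containing $a$ and $1$. Then $(B/\epsilon)^{C'}$ cells per snapshot give expected error at most $\epsilon$, where $C'$ is an absolute constant.*

*Proof.* With the blocks and nodes of Lemma 3, minimize to within $1/n$ the loss

$$\hat{\mathbb E}_1\Phi-\hat{\mathbb E}_a\Phi+\sum_I\sum_j\Big(\int_I\ell_j\Big)\hat{\mathbb E}_{t_j}Q_\Phi.$$

This estimates the integral of (9) over $[a,1]$. By Lemma 3, its bias is at most $B^Ce^{-6m}$ and its expected uniform fluctuation is at most $B^Ce^{3m}/\sqrt n$. By (2), the expected squared error is at most $B^C(e^{-6m}+e^{3m}/\sqrt n)\le\epsilon^2$. □

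## 6. Discussion

Theorem 1 says that polynomially many cells suffice in the worst case exactly when

$$K\gtrsim\Lambda\sqrt{H/\log\Gamma}.$$

Below this threshold the exponent of the sample size scales as $K^{-2}$, so an extra time point is worth far more than extra cells. Dissipation is additive over independent coordinates. For $d$ independent genes that each dissipate a bounded amount, order $\sqrt d$ time points therefore suffice at fixed accuracy on a fixed window.

This gives the proposal of Hashimoto et al. (2016) a precise range of validity. Snapshots replace tracking at polynomial cost once there are about $\sqrt H$ of them. With only a few inside the window where the population moves, the worst-case cost is exponential in $H$. Theorem 4 shows that neither adaptive scheduling nor further snapshots outside that window remove it.

Several questions remain. The constants in the two exponents differ. We have not determined what well-separated times can achieve below the threshold, or whether adaptivity improves the dependence on $\Lambda$. We assume a known noise level and make no claim about the cost of training hidden units. Exact uniqueness from three marginals is a separate question that we do not decide, although by Theorem 4 it could not yield a polynomial sample size.

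## References

Barato, A. C. and Seifert, U. Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters*, 114:158101, 2015.

Chen, Y., Georgiou, T. T., and Pavon, M. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *Journal of Optimization Theory and Applications*, 169:671–691, 2016.

Gentil, I., Léonard, C., and Ripani, L. About the analogy between optimal transport and minimal entropy. *Annales de la Faculté des Sciences de Toulouse*, 26, 2017.

Guan, V., Janssen, J., Lanzetti, N., Terpin, A., Schiebinger, G., and Robeva, E. Gradient-flow SDEs have unique transient population dynamics. *AISTATS*, 2026. arXiv:2505.21770.

Hashimoto, T. B., Gifford, D. K., and Jaakkola, T. S. Learning population-level diffusions with generative recurrent networks. *ICML*, 2016.

Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

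Lavenant, H., Zhang, S., Kim, Y.-H., and Schiebinger, G. Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*, 34, 2024. arXiv:2102.09204.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liskevich, V. A. and Perelmuter, M. A. Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society*, 123:1097–1104, 1995.

Liu, K., Gong, Z., and Ueda, M. Thermodynamic uncertainty relation for arbitrary initial states. *Physical Review Letters*, 125:140602, 2020.

Neklyudov, K., Brekelmans, R., Severo, D., and Makhzani, A. Action matching: learning stochastic dynamics from samples. *ICML*, 2023. arXiv:2210.06662.

Neri, I., Roldán, É., and Jülicher, F. Statistics of infima and stopping times of entropy production and applications to active molecular processes. *Physical Review X*, 7:011019, 2017.

Sağlam, M. Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*, 2018. arXiv:1808.06717.

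Seifert, U. Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters*, 95:040602, 2005.

Terpin, A., Lanzetti, N., Gadea, M., and Dörfler, F. Learning diffusion at lightspeed. *NeurIPS*, 2024.

Yi, S., Balakrishnan, S., and Mena, G. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014, 2026.

Yu, P. and Li, Q. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.
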